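\documentclass{svjour3}
\smartqed
\usepackage{amsmath,amssymb}
\spnewtheorem{algorithm}{Algorithm}{\bf}{\rm}
\begin{document}

\title{How well can a junction tree be fitted from the sorted list of hypercherries?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The greedy algorithm of Sz\'antai and Kov\'acs fits a $k$-th order $t$-cherry junction tree to a distribution of $d$ variables. Its choices depend only on the order of certain mutual informations. For $k=2$ this order determines an optimal tree. For every fixed $k\ge3$ we find, up to constant factors, the best ratio within which an algorithm that sees only this order can approximate the maximum weight of a junction tree. For deterministic algorithms it is $\Theta(d^{1/3})$ if $k=3$ and $\Theta(d^{1/2})$ if $k\ge4$. For randomized algorithms it is $\Theta(\log d)$. The greedy algorithm itself has ratio $\Theta(d)$.

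The upper bounds are attained in polynomial time. The lower bounds hold regardless of running time, already for strictly positive binary distributions without ties. If ties and growing alphabets are admitted, they also hold for distributions that are exactly $k$-th order $t$-cherry junction tree distributions.
\keywords{Greedy algorithm \and Markov network \and $t$-cherry junction tree \and Ordinal approximation \and Lower bound}
\subclass{90C35 \and 90C59 \and 62B10 \and 68W25}
\end{abstract}

\section{Introduction}

A junction tree with small clusters approximates a multivariate probability distribution by a few low dimensional marginals. The quality of the fit is measured by the weight of the tree, which is the reduction in Kullback--Leibler divergence relative to the independence model. For clusters of size two, Chow and Liu \cite{CL} showed that a maximum spanning tree for the pairwise mutual informations is optimal. Only the order of these numbers matters.

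Malvestuto \cite{Mal} and Sz\'antai and Kov\'acs \cite{SK} carried this scheme over to clusters of size $k$. The algorithm of \cite{SK} sorts all pairs $(v,S)$ with $|S|=k-1$, called hypercherries, by the mutual information $I(X_v;\mathbf X_S)$, and builds the tree from the sorted list. Theorem 4 of \cite{SK} states that it finds the true distribution under two assumptions: (i) the Markov network can be completed to a $k$-th order $t$-cherry tree, and (ii) the weights decrease in a suitable way along this tree. We ask what a better use of the same list can guarantee when (ii), or both assumptions, are dropped. The worst-case ratio of the optimal weight to the weight obtained turns out to be as follows, for fixed $k$.

\begin{center}
\begin{tabular}{lccc}
\hline\noalign{\smallskip}
 & $k=2$ \cite{CL} & $k=3$ & $k\ge4$\\
\noalign{\smallskip}\hline\noalign{\smallskip}
Greedy algorithm of \cite{SK} & $1$ & $\Theta(d)$ & $\Theta(d)$\\
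Best deterministic use of the list & $1$ & $\Theta(d^{1/3})$ & $\Theta(d^{1/2})$\\
Best randomized use of the list & $1$ & $\Theta(\log d)$ & $\Theta(\log d)$\\
\noalign{\smallskip}\hline
\end{tabular}
\end{center}

The table is the same under assumption (i), provided that alphabets are unrestricted and ties in the list may be broken arbitrarily. For general distributions we also treat algorithms that may return clusters of a larger fixed size $\ell$. The deterministic ratio is then $\Theta(d^{1/m})$, where $m$ is the least number of cliques of size $k-1$ which, together with one clique of size $k$, can force treewidth at least $\ell$. The randomized ratio remains $\Theta(\log d)$.

The closest earlier results are those of Karger and Srebro \cite{KS,Sre}. They proved that maximizing the weight is NP-hard for $k\ge3$, and that a constant ratio is attainable in polynomial time for fixed $k$ when the numerical weights are known. Our lower bounds show that the numerical values are indispensable for such a guarantee. We use two of their ideas: the windmill relaxation \cite{KS} and the encoding of weights by biased parities \cite{Sre}. Approximation from rankings has been studied for matchings and other problems with edge weights by Anshelevich and Sekar \cite{AS} and by Abramowitz and Anshelevich \cite{AA}. We know of no earlier bounds of this kind for junction trees with $k\ge3$.

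Section 2 fixes the notation and the model. Section 3 analyses the greedy algorithm and gives two better algorithms with the same input. Section 4 proves that their ratios are optimal. Section 5 contains the conclusions.

\section{Preliminaries}

This part recalls $t$-cherry trees and their weights, and then defines the algorithms under study.

Let $V=\{1,\dots,d\}$, and let $\mathbf X=(X_v)_{v\in V}$ have distribution $P$ on a finite set. We write $S+v$ for $S\cup\{v\}$. The \emph{information content} of $A\subseteq V$ is $I(\mathbf X_A)=\sum_{v\in A}H(X_v)-H(\mathbf X_A)$, measured in bits. Thus $I(X_v;\mathbf X_S)=I(\mathbf X_{S+v})-I(\mathbf X_S)$ for $v\notin S$.

A \emph{$k$-th order $t$-cherry tree}, or briefly a \emph{tree of order $k$}, is a graph on $V$ obtained from a clique of size $k-1$ by repeatedly joining a new vertex to a clique of size $k-1$. Its cliques of size $k$ are its \emph{clusters}. Number the vertices in the order of construction, and let $S_v$ be the set of earlier neighbours of $v$. The junction tree distribution and the \emph{weight} of such a tree $T$ are
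\begin{equation}\label{eq:W}
P_T(\mathbf x)=\prod_{v}P(x_v\mid \mathbf x_{S_v}),\qquad W(T)=\sum_v I(X_v;\mathbf X_{S_v}).
\end{equation}
The distribution $P_T$ has the same marginals as $P$ on the cliques of $T$, and
\[
KL(P,P_T)=I(\mathbf X)-W(T),
\]
see \cite[Theorem 2]{SK}. Let $W^*$ be the maximum weight of a tree of order $k$. We call $P$ \emph{exact} if $P=P_T$ for some tree $T$ of order $k$. This is assumption (i).

A family of sets \emph{spans} the graph obtained by making each set a clique. We use the following standard facts, with $d\ge\ell$.
\begin{itemize}
\item A graph on $V$ has treewidth at most $\ell-1$ if and only if it is a subgraph of a tree of order $\ell$. For fixed $\ell$ such a tree can be found in polynomial time \cite{ACP}.
\item In such a graph any $n$ vertices induce at most $(\ell-1)n$ edges.
\item Gluing two graphs of treewidth at most $\ell-1$ along a common clique preserves this bound.
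\end{itemize}

\begin{lemma}\label{lem:chain}
Let $T$ be a tree of any order. Order $V$ arbitrarily, and for each $v$ let $S'_v$ be a set of earlier vertices such that $S'_v+v$ is a clique of $T$. Then $W(T)\ge\sum_v I(X_v;\mathbf X_{S'_v})$. If each $X_v$ is conditionally independent of the earlier variables given $\mathbf X_{S'_v}$, then $P=P_T$.
\end{lemma}

\begin{proof}
The information content of $P_T$ is $W(T)$. Expand it by the chain rule in the given order. The term of $v$ is at least $I(X_v;\mathbf X_{S'_v})$, which has the same value under $P_T$ and $P$. Under the additional hypothesis these values sum to $I(\mathbf X)$, so the divergence is zero. \qed
\end{proof}

\begin{definition}
A \emph{hypercherry} is a pair $e=(v,S)$ with $|S|=k-1$ and $v\notin S$. It has \emph{head} $v$, \emph{tail} $S$, \emph{cluster} $S+v$ and \emph{weight} $w(e)=I(X_v;\mathbf X_S)$. A \emph{sorted list} for $P$ is an enumeration $e_1,e_2,\dots$ of all hypercherries in nonincreasing order of weight.
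\end{definition}

\begin{definition}
Let $\ell\ge k$. A \emph{list algorithm} receives a sorted list, without the weights, and returns a tree $T$ of order $\ell$. Its \emph{ratio} on a class of distributions is the least $\alpha$ such that $W^*\le\alpha\,\mathbb E\,W(T)$ for every distribution in the class and every list sorted for it. The expectation is over the random choices of the algorithm, if any.
\end{definition}

From now on $3\le k\le\ell$ are fixed, and all constants may depend on them. The setting of \cite{SK} is $\ell=k$.

\begin{definition}
Let $m=m(k,\ell)$ be the least integer such that one set of size $k$ and $m$ sets of size $k-1$ can span a graph of treewidth at least $\ell$.
\end{definition}

This number is finite, because sets of size $k-1\ge2$ can cover the edges of a complete graph on $\ell+1$ vertices.

\begin{lemma}\label{lem:m}
We have $m(3,3)=3$, and $m(k,k)=2$ for $k\ge4$.
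\end{lemma}

\begin{proof}
Two cliques of size at most $k$ span a graph of treewidth at most $k-1$, so $m\ge2$. A triangle and two edges have too few edges for a minor that is complete on four vertices, so $m(3,3)\ge3$.

Conversely, let $K_0=\{1,\dots,k\}$. For $k=3$ put $U_i=\{i\}$, $i=1,2,3$. For $k\ge4$ put $U_1=\{1,\dots,k-2\}$ and $U_2=\{3,\dots,k\}$. In both cases the $U_i$ cover $K_0$. Hence $K_0$ and the sets $U_i\cup\{k+1\}$ span a complete graph on $k+1$ vertices. \qed
\end{proof}

Some of our examples use the following operation. To \emph{share} a bit string $\sigma$ among a set $Q$ of vertices is to give each member of $Q$ a string of the same length, uniformly at random subject to the sum modulo 2 being $\sigma$. Each sharing uses fresh randomness. The shares of a proper subset of $Q$ are uniform and independent of $\sigma$. The variable $X_v$ is the tuple of all shares given to $v$, and it is constant if there are none.

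\section{Algorithms that use only the sorted list}

We first determine the ratio of the greedy algorithm, and then improve on it.

For a tree $T$ of order $k$, let $A(T)$ consist of the $d-k+1$ hypercherries $(v,S_v)$ used in its construction. Of the other terms in (\ref{eq:W}), the first is zero and each of the remaining $k-2$ is at most $w(e_1)$. Hence
\begin{equation}\label{eq:A}
W(T)\le (k-2)\,w(e_1)+\sum_{e\in A(T)}w(e)\le(d-1)\,w(e_1).
\end{equation}
The Sz\'antai--Kov\'acs algorithm starts with the cluster of $e_1$. It then repeatedly adds the first hypercherry whose head is new and whose tail is a clique of the current tree. By Lemma \ref{lem:chain} and (\ref{eq:A}), every tree containing the cluster of $e_1$ has weight at least $W^*/(d-1)$. The next example shows that the greedy algorithm guarantees essentially no more.

\begin{example}\label{ex:greedy}
Let $Q=\{1,\dots,k-1\}$ and $S=(Q\setminus\{1,2\})\cup\{k+1,k+2\}$. Share zero strings of lengths $9$, $8$ and $7$ among $Q\cup\{k\}$, $\{1,k+2\}$ and $Q\cup\{k+1\}$, respectively. For each $y>k+2$ share a zero string of length $6$ among $S+y$. The information content of a set is the total length of the sharings contained in it. So $W(T)$ is the total length of the sharings whose sets are cliques of $T$.

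Join $k$ and $k+1$ to $Q$, join $k+2$ to $(Q\setminus\{2\})\cup\{k+1\}$, and join all other vertices to $S$. This tree contains all the sets, so $P$ is exact and $W^*=24+6(d-k-2)$.

The greedy algorithm starts with $Q\cup\{k\}$. It next joins $k+2$ to a tail containing $1$, and then joins $k+1$ to $Q$. The vertices $k+1$ and $k+2$ can no longer become adjacent, so the final weight is $24$. The ratio is $(d-k+2)/4$, however ties are broken.
\end{example}

Our algorithms are assembled from the following objects.

\begin{definition}
A \emph{bunch} is a set of hypercherries with distinct heads, such that no head lies in a tail and the clusters span a graph of treewidth at most $k-1$.
\end{definition}

Distinct members of a bunch have distinct clusters, and a subset of a bunch is a bunch. If the clusters of a bunch $B$ are cliques of $T$, then Lemma \ref{lem:chain}, with the heads ordered last, gives
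\begin{equation}\label{eq:bunch}
W(T)\ge\sum_{e\in B}w(e).
\end{equation}

The next lemma adapts the windmill method of \cite{KS}. We give a full proof because we need to control the heads.

\begin{lemma}\label{lem:find}
Let $C=2k^k(2k^2)^k$. Given a set $F$ of hypercherries, one can find in deterministic polynomial time a bunch $B\subseteq F$ such that $|F\cap A(T)|\le C|B|$ for every tree $T$ of order $k$.
\end{lemma}

\begin{proof}
Consider all sequences of at most $k$ distinct vertices. A sequence of length $k$ represents a hypercherry, whose head is its last vertex. Let $\mathcal P$ be the set of sequences representing members of $F$. Let $L$ be the maximum of $\sum_{p\in\mathcal P}x_p$ subject to $x\ge0$, $x_\emptyset=1$ and
\begin{equation}\label{eq:LP}
\sum_{p\text{ extends }r,\ p\text{ ends in }u}x_p\le x_r
\qquad\text{for every sequence $r$ and vertex $u\notin r$.}
\end{equation}
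This linear program has polynomial size.

We first show that $L\ge k^{-k}|F\cap A(T)|$. Let each vertex $v$ choose, independently and uniformly, either a parent in $S_v$ or no parent. This gives a rooted forest. Put $x_p=1$ if $p$ is empty or is a path starting at a root, and $x_p=0$ otherwise. At most one such path ends in any vertex, so (\ref{eq:LP}) holds. The cluster of a member of $A(T)$, written in the order of construction, is such a path with probability at least $k^{-k}$. Taking expectations proves the inequality.

Now take an optimal solution and put $\delta=1/(2k^2)$. For nonempty $p$ let $p^-$ be $p$ without its last vertex. Toss an independent coin for $p$ with success probability $\delta x_p/x_{p^-}\le\delta$, taken as zero if $x_p=0$. Call $p$ \emph{alive} if the coins of all its nonempty prefixes, including $p$, succeed. This has probability $\delta^{|p|}x_p$.

Say that $p'$ \emph{conflicts} with $p\in\mathcal P$ if it ends in a vertex $u$ of $p$ but is not a prefix of $p$. If $r$ is their longest common prefix, then $u\notin r$ and
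\[
\Pr(p'\text{ alive}\mid p\text{ alive})\le\delta x_{p'}/x_r .
\]
There are at most $k^2$ pairs $(r,u)$ for a given $p$. By (\ref{eq:LP}), given that $p$ is alive, the expected number of alive sequences conflicting with it is at most $k^2\delta=1/2$.

Let $Z$ be the number of alive $p\in\mathcal P$ minus the number of alive conflicting pairs $(p,p')$. Then $\mathbb EZ\ge\delta^kL/2$. As $Z$ is a sum of polynomially many terms, each depending on at most $2k$ coins, the method of conditional expectations finds an outcome with $Z\ge\delta^kL/2$.

Keep the alive members of $\mathcal P$ with which no alive sequence conflicts. There are at least $Z$ of them. No two distinct prefixes of kept sequences end in the same vertex. Hence the kept sequences are the root-to-leaf paths of a forest on a subset of $V$, and each has $k$ vertices. Their heads are distinct and lie in no tail. Deleting the deepest vertices first shows that they span a graph of treewidth at most $k-1$. They therefore represent the required bunch. \qed
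\end{proof}

The deterministic algorithm must put several bunches into one tree. The following lemma shows that, up to constant factors, each bunch costs only one clique of size $k-1$. The choice of the sets $Y_i$ in the proof is the usual spreading step from sunflower arguments, see \cite{ALWZ}.

\begin{lemma}\label{lem:merge}
There are constants $c\in(0,1]$ and $n_0$ with the following property. Let $K_0$ be a set of $k$ vertices, and let $B_i$ be at most $m-1$ bunches, each of size greater than $n_0$. One can find in deterministic polynomial time a tree of order $\ell$ in which $K_0$ and at least $c|B_i|$ clusters of each $B_i$ are cliques.
\end{lemma}

\begin{proof}
Put $\pi=m^{-k}$, $\varepsilon=\pi^2/(32km)$ and $n_0=\varepsilon^{-k}$. For each $i$ start with $Y_i=\emptyset$. While some vertex outside $Y_i$ belongs to at least an $\varepsilon$ fraction of the clusters of $B_i$ containing $Y_i$, add it to $Y_i$. At the end let $\mathcal B_i$ be the family of clusters of $B_i$ containing $Y_i$, and let $n_i=|\mathcal B_i|$. Then $n_i\ge\varepsilon^k|B_i|>1$, so $|Y_i|\le k-1$. Every vertex outside $Y_i$ lies in fewer than $\varepsilon n_i$ members of $\mathcal B_i$.

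The set $Y=K_0\cup\bigcup_iY_i$ has at most $km$ vertices. Colour the vertices outside $Y$ independently and uniformly with $m$ colours. A cluster $K\in\mathcal B_i$ \emph{survives} if all vertices of $K\setminus Y_i$ lie outside $Y$ and have colour $i$. Let $Z_i$ count the survivors. Then
\[
\mu_i:=\mathbb EZ_i\ge(1-km\varepsilon)\pi n_i\ge\pi n_i/2 .
\]
Two members of $\mathcal B_i$ survive independently unless they meet outside $Y_i$, so $\operatorname{Var}Z_i\le k\varepsilon n_i^2$. Consequently
\[
\mathbb E\sum_i(Z_i/\mu_i-1)^2\le 4km\varepsilon/\pi^2=1/8 .
\]
After expansion each term depends on at most $2k$ colours. Conditional expectations thus give a colouring for which the sum is at most $1/8$. For this colouring $Z_i\ge\mu_i/2\ge c|B_i|$ for all $i$, where $c=\pi\varepsilon^k/4$.

By the minimality of $m$, the sets $K_0$ and $Y_i$ span a graph of treewidth at most $\ell-1$. The survivors in $\mathcal B_i$ span a graph of treewidth at most $k-1$, which meets the rest only in the clique $Y_i$. The union therefore has treewidth at most $\ell-1$, and we complete it to a tree of order $\ell$. \qed
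\end{proof}

Apply Lemma \ref{lem:find} to every initial segment $\{e_1,\dots,e_t\}$ of the list. For real $n\ge1$ take the least $t$ that gives a bunch of size at least $n$. Call this bunch $B(n)$, and put $\tau(n)=w(e_t)$. If there is no such $t$, put $B(n)=\emptyset$ and $\tau(n)=0$. Every member of $B(n)$ has weight at least $\tau(n)$. The bunches are computed from the list alone, and $\tau$ appears only in the analysis.

\begin{algorithm}\label{alg:det}
Deterministic list algorithm.

\textit{Input}: a sorted list.

\textit{Output}: a tree of order $\ell$.

\textit{Step} 1. Let $K_0$ be the cluster of $e_1$, and let $r=d^{1/m}$. If $r\le n_0$, return any tree in which $K_0$ is a clique.

\textit{Step} 2. Otherwise apply Lemma \ref{lem:merge} to $K_0$ and the nonempty bunches among $B(r),B(r^2),\dots,B(r^{m-1})$, and return the resulting tree.
\end{algorithm}

\begin{algorithm}\label{alg:rand}
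Randomized list algorithm.

\textit{Input}: a sorted list.

\textit{Output}: a tree of order $\ell$.

\textit{Step} 1. Choose $j$ uniformly from $\{0,\dots,\lceil\log_2d\rceil-1\}$.

\textit{Step} 2. Return a tree in which all clusters of $B(2^j)$ are cliques.
\end{algorithm}

Guessing a scale at random, as in Algorithm \ref{alg:rand}, is a standard device.

\begin{theorem}\label{thm:upper}
For fixed $3\le k\le\ell$, both algorithms run in polynomial time. On the class of all distributions, Algorithm \ref{alg:det} has ratio $O(d^{1/m})$ and Algorithm \ref{alg:rand} has ratio $O(\log d)$.
\end{theorem}

\begin{proof}
The running time follows from Lemmas \ref{lem:find} and \ref{lem:merge}. Let $T^*$ be an optimal tree of order $k$. The hypercherries of weight greater than $\tau(n)$ lie in an initial segment whose bunch has size less than $n$. By Lemma \ref{lem:find}, fewer than $Cn$ of them belong to $A(T^*)$. Also $\tau(1)=w(e_1)$, because $e_1\in A(T)$ for some $T$.

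Let $r>1$, and let $s$ be an integer with $r^s\ge d$. Assign each $e\in A(T^*)$ to the largest $j\in\{0,\dots,s-1\}$ with $w(e)\le\tau(r^j)$. At most $Cr^{j+1}$ members are assigned to $j$. For $j<s-1$ this was just shown, and for $j=s-1$ it follows from $|A(T^*)|\le d$. By (\ref{eq:A}),
\begin{equation}\label{eq:scales}
W^*\le(C+k)\,r\sum_{j=0}^{s-1}r^j\tau(r^j).
\end{equation}

For Algorithm \ref{alg:det} we may assume $r>n_0$, since otherwise $d$ is bounded and (\ref{eq:A}) suffices. By (\ref{eq:bunch}), its output has weight at least $c\,r^j\tau(r^j)$ for every $0\le j<m$. So (\ref{eq:scales}) with $s=m$ bounds the ratio by $(C+k)m\,d^{1/m}/c$.

For Algorithm \ref{alg:rand} take $r=2$ and $s=\lceil\log_2d\rceil$. The expected weight is at least $s^{-1}\sum_{j<s}2^j\tau(2^j)$, so the ratio is at most $2(C+k)s$. \qed
\end{proof}

\section{Theorems on the limits of list algorithms}

This part constructs several distributions with a common sorted list but incompatible good trees. The dependences are arranged in levels of increasing size. The list shows the order of the levels, but not the point at which their weights become negligible.

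A \emph{design} has $q$ levels and integer parameters $N\ge1$ and $R\ge2$. For $1\le i\le q$ and $1\le z\le N$ it has a \emph{spine} $S_{i,z}$ of $k-1$ vertices and a set $L_{i,z}$ of $R^i$ \emph{leaves}. The leaf sets are disjoint from each other and from all other sets of the design. We use two designs.

\begin{itemize}
\item \emph{Design I.} Take $q=m$, $N=1$ and $R=\lfloor(d/4)^{1/m}\rfloor$. Choose a $k$-set $K_0$ and spines $S_{1,1},\dots,S_{m,1}$ which together span a graph of treewidth at least $\ell$.
\item \emph{Design II.} Take a constant $R$, $q=\lfloor\frac12\log_Rd\rfloor$ and $N=q^4$. Choose distinct vertices $h_1,\dots,h_q$ and, outside them, disjoint sets $Z_1,\dots,Z_N$ of size $k-2$. Put $S_{i,z}=Z_z+h_i$.
\end{itemize}

We assume that $d$ is large, so that both designs fit into $V$. For a tree $T$ of order $\ell$, let $x_i$ be the number of $z$ for which $S_{i,z}$ is a clique of $T$. For a parameter $\rho\ge2$ put
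\[
f_j(T)=\frac1N\sum_{i=1}^jx_i\rho^{\,i-j}.
\]
Below, $w_j$, $W_j$ and $W_j^*$ refer to a distribution $P_j$, and $W^*_j$ is always positive.

\begin{lemma}\label{lem:design}
Suppose that an algorithm receives the same input for $P_1,\dots,P_q$, and that for every tree $T$ of order $\ell$
\begin{equation}\label{eq:hard}
W_j(T)\le\bigl(2f_j(T)+\beta\bigr)W_j^*\qquad(1\le j\le q).
\end{equation}
\begin{itemize}
\item[(a)] In Design I, suppose that it also receives this input for a distribution $P_0$ such that $W_0(T)\le\beta W_0^*$ whenever $K_0$ is not a clique of $T$. If the algorithm is deterministic, its ratio is at least $(4/\rho+\beta)^{-1}$.
\item[(b)] In Design II, its ratio is at least $(8\ell/q+\beta)^{-1}$, even if it is randomized.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The output $T$ has treewidth $\ell-1$. So either $K_0$ is not a clique, or $x_j=0$ for some $j$. In the first case use $P_0$. In the second case $f_j(T)\le1/(\rho-1)\le2/\rho$, and we use $P_j$.

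(b) Pick one vertex from each $Z_z$. Every spine that is a clique gives a different edge among these $N$ vertices and $h_1,\dots,h_q$. Thus $\sum_ix_i\le(\ell-1)(q+N)\le2\ell N$, and
\[
\sum_{j=1}^qf_j(T)\le\frac2N\sum_ix_i\le4\ell .
\]
The output has the same law for all $j$, so $\mathbb Ef_j(T)\le4\ell/q$ for some $j$. \qed
\end{proof}

\begin{theorem}\label{thm:binary}
Fix $3\le k\le\ell$. On strictly positive binary distributions whose hypercherries have pairwise distinct weights, every deterministic list algorithm has ratio $\Omega(d^{1/m})$, and every randomized list algorithm has ratio $\Omega(\log d)$. This remains true if the algorithm is given the joint order of all the numbers $I(X_v;\mathbf X_S)$ with $v\notin S$ and $2\le|S|\le\ell-1$.
\end{theorem}

\begin{proof}
Given coefficients $c_A\ge0$ for the sets $A$ with $|A|\ge2$, and a small $\theta>0$, define a strictly positive distribution on $\{-1,1\}^V$ by
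\begin{equation}\label{eq:parity}
P(\mathbf x)=2^{-d}\Bigl(1+\theta\sum_A\sqrt{c_A}\prod_{v\in A}x_v\Bigr).
\end{equation}
Its marginal on $B$ has the same form, with the sum restricted to $A\subseteq B$. The single variables are uniform, and the products are orthonormal under the uniform distribution. Expanding $(1+t)\ln(1+t)$ therefore gives
\[
I(\mathbf X_B)=\frac{\theta^2}{2\ln2}\Bigl(\sum_{A\subseteq B}c_A+o(1)\Bigr)\qquad(\theta\to0).
\]
After division by $\theta^2/(2\ln2)$, the quantities $I(X_v;\mathbf X_S)$ and $W(T)$ converge to
\[
\widetilde w(v,S)=\sum_{A:\ v\in A\subseteq S+v}c_A,\qquad
\widetilde W(T)=\sum_{A\text{ clique of }T}c_A .
\]
For fixed $d$ only finitely many comparisons are involved. It is enough to prove each of them, with strict inequality, for these limits.

Take either design, and put $M=2^\ell$ and $\rho=R/M$. In Design II choose $R=2M$. For $i\ge1$ let
\[
\mathcal L_i=\{S_{i,z}+y:\ 1\le z\le N,\ y\in L_{i,z}\}.
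\]
Let $\mathcal L_0=\{K_0\}$ in Design I and $\mathcal L_0=\emptyset$ in Design II. To define $P_j$, give every $A\in\mathcal L_i$ the coefficient
\[
a_i=\begin{cases}M^{-i},&i\le j,\\ \varepsilon M^{-i},&i>j,\end{cases}
\qquad\text{where }\ \varepsilon=\Bigl(2N\rho\sum_i|\mathcal L_i|\Bigr)^{-1}.
\]
Give the two-element sets coefficients proportional to distinct powers of two, independent of $j$, with sum less than $\varepsilon M^{-q}/2$. All other coefficients are zero.

We check that the order does not depend on $j$. For $(v,S)$ with $2\le|S|\le\ell-1$, let $n_i$ count the $A\in\mathcal L_i$ with $v\in A\subseteq S+v$. Then $\sum_in_i\le2^{\ell-1}=M/2$, and $a_{i+1}\le a_i/M$. If two vectors $(n_0,\dots,n_q)$ first differ at position $i$, the value of $\sum_tn_ta_t$ for the larger one exceeds the other by at least $a_i/2$. This is more than all the two-element sets contribute. Hence the numbers $\widetilde w(v,S)$ are ordered lexicographically by $(n_0,\dots,n_q)$, and then by $\sum_{u\in S}c_{\{v,u\}}$. The last sum determines the set of pairs $\{v,u\}$, and so determines $(v,S)$ because $|S|\ge2$. The order is thus strict and the same for all $j$.

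The two-element sets and the levels above $j$ have total coefficient less than $1/(N\rho)$. So for $j\ge1$
\[
\widetilde W_j(T)<2+\sum_{i=1}^jx_i\rho^i .
\]
The family $\mathcal L_j$ spans a graph of treewidth $k-1$, so the optimum is at least $N\rho^j$. This gives (\ref{eq:hard}) with $\beta=2/(N\rho)$. For $P_0$ in Design I the optimum is at least $1$, while $\widetilde W_0(T)<\beta$ if $K_0$ is not a clique.

Lemma \ref{lem:design} now gives the ratios $\rho/6=\Omega(d^{1/m})$ and $q/(8\ell+1)=\Omega(\log d)$. \qed
\end{proof}

\begin{remark}\label{rem:score}
Changing the weight function does not help. Malvestuto sorts by $H(X_v\mid\mathbf X_S)$, which equals $1-w(v,S)$ in (\ref{eq:parity}), so his list is the same.

More generally, suppose that hypercherries are sorted by an arbitrary function of their $k$-dimensional probability table, with ties broken arbitrarily. Define $P_j$ by $c_A=1$ on $\mathcal L_0\cup\dots\cup\mathcal L_j$ and $c_A=0$ elsewhere, with one small $\theta$ for all $j$. Only two tables occur. List the hypercherries by the level of their cluster, with the remaining ones last. Either this list is sorted for every $P_j$, or its reverse is. The weight estimates above hold with $\rho=R$, and both lower bounds follow.
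\end{remark}

We now impose assumption (i) of \cite{SK}. In the last distribution of Design I all levels must look important, although no tree contains them all. We achieve this by letting the spine of the last important level determine the leaves of the earlier levels as well.

\begin{theorem}\label{thm:exact}
Fix $\ell=k\ge3$. On exact distributions, with unrestricted finite alphabets and with ties allowed, every deterministic list algorithm has ratio $\Omega(d^{1/3})$ if $k=3$ and $\Omega(d^{1/2})$ if $k\ge4$. Every randomized list algorithm has ratio $\Omega(\log d)$ on this class.
\end{theorem}

\begin{proof}
We write both designs in the form $S_{i,z}=U_i\cup Z_z$, and put $U=\bigcup_iU_i$. In Design I take the sets $U_i$ from Lemma \ref{lem:m} and $Z_1=\{k+1\}$, so that $U=K_0$. In Design II take $U_i=\{h_i\}$ and $R=2$. In both cases the $U_i$ are distinct and have equal size. Put
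\[
\rho=R,\qquad\Lambda=2R^{q-1},\qquad\lambda_j=R^{q-j}\quad(1\le j\le q).
\]

\emph{The variables on $U$.} These will be the same in $P_1,\dots,P_q$. For $1\le a\le b\le q$ take independent uniform strings $\sigma_{a,b}$, of length $\Lambda$ if $a<b$ and of length $R\Lambda$ if $a=b$. Share $\sigma_{a,b}$ among $U_i$, separately for each $i$ with $a\le i\le b$. In Design I also share a zero string of length $q^3\Lambda$ among $K_0$.

The joint entropy of all shares of $\sigma_{a,b}$ is their total length minus $b-a$ times the length of $\sigma_{a,b}$. So this string contributes at most $(b-a)\Lambda$ to $I(\mathbf X_U)$, and all these strings together contribute less than $q^3\Lambda$. In both designs
\begin{equation}\label{eq:hub}
I(\mathbf X_U)\le2q^3\Lambda .
\end{equation}
Moreover, $\mathbf X_U$ consists of $\Lambda$ independent copies of one system of linear forms in uniform bits. The entropy of each subset of $U$ is therefore an integer multiple of $\Lambda$.

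\emph{The other variables in $P_j$.} For each $a\le j$ cut $R^a$ disjoint pieces of length $\lambda_j$ out of $\sigma_{a,j}$. There is room, because $R^a\lambda_j\le\Lambda$ for $a<j$ and $R^j\lambda_j\le R\Lambda$. For each $z$, match these pieces with the leaves $y\in L_{a,z}$, and share the piece of $y$ among $Z_z+y$. Call these leaves \emph{active}. The other leaves and the unused vertices are constant.

\emph{Exactness.} The vector $\mathbf X_U$ and the individual variables in $\bigcup_zZ_z$ are mutually independent. An active leaf $y\in L_{a,z}$ is a function of the variables on $S_{j,z}$, since $U_j$ determines $\sigma_{a,j}$. In Design II the variables $X_{h_1},\dots,X_{h_q}$ form a Markov chain, because $X_{h_{i+1}}$ consists of strings held by $h_i$ and of fresh strings.

Start with the clique $K_0$ in Design I, or with the path $h_1\cdots h_q$ in Design II. Add the cliques $S_{j,z}+y$ for all $a\le j$, all $z$ and all $y\in L_{a,z}$. By gluing, this graph has treewidth at most $k-1$. Apply Lemma \ref{lem:chain} to a tree of order $k$ containing it, with $U$ first, the sets $Z_z$ next and the other vertices last. It shows that $P_j$ is exact. Each active leaf has entropy $\lambda_j$ and is determined by the earlier variables, so
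\begin{equation}\label{eq:opt}
W_j^*=I(\mathbf X)\ge NR^j\lambda_j=NR^q .
\end{equation}

\emph{The marginals of order at most $k$.} Define nested families of $k$-sets by
\[
\mathcal H_j=\{S_{i,z}+y:\ 1\le z\le N,\ y\in L_{a,z},\ 1\le a\le i\le j\}.
\]
We claim that under $P_j$ every set $K$ with $|K|\le k$ satisfies
\begin{equation}\label{eq:marg}
I(\mathbf X_K)=I(\mathbf X_{K\cap U})+\lambda_j\,\mathbf 1[K\in\mathcal H_j].
\end{equation}
For $v\notin U$, the entropy $H(X_v)$ is the total length of the shares of $v$. We must therefore show that $H(\mathbf X_{K\setminus U}\mid\mathbf X_{K\cap U})$ is the total length of the shares held by $K\setminus U$, reduced by $\lambda_j$ exactly when $K\in\mathcal H_j$.

If $Z_z+y\not\subseteq K$, the shares that $K$ holds from this sharing are uniform and independent of all other shares held by $K$. If $Z_z+y\subseteq K$, they are equivalent to the piece of $y$ together with independent uniform strings. All sharings of the second kind have the same $z$. This is trivial in Design I, and in Design II it follows from $2(k-1)>k$. Their pieces are thus distinct, hence independent and uniform.

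Suppose that there is a sharing of the second kind. Then $|K\cap U|\le k-1-|Z_z|=|U_1|$. If $K\cap U$ is none of the $U_i$, it contains none of them, and $\mathbf X_{K\cap U}$ is independent of all the strings $\sigma_{a,b}$ together. If $K\cap U=U_i$, then $K=S_{i,z}+y$ for a single leaf $y\in L_{a,z}$. The piece of $y$ is determined by $\mathbf X_{U_i}$ if $a\le i\le j$, and is independent of it otherwise. This proves (\ref{eq:marg}).

\emph{A common list.} By (\ref{eq:marg}),
\[
w_j(v,S)=g(v,S)+\lambda_j\,\mathbf 1[S+v\in\mathcal H_j],
\]
where $g(v,S)=I(\mathbf X_{(S+v)\cap U})-I(\mathbf X_{S\cap U})$ is a multiple of $\Lambda$ that does not depend on $j$. Sort the hypercherries by decreasing $g$. For equal $g$, sort them by increasing value of the least $j$ with $S+v\in\mathcal H_j$, putting last those with no such $j$. Since $\lambda_j<\Lambda$, this list is sorted for all of $P_1,\dots,P_q$.

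In Design I the hypercherries with cluster $K_0$ come first, because they alone have $g\ge q^3\Lambda$. Obtain $P_0$ from $P_1$ by sharing one more zero string among $K_0$. The list remains sorted, and $P_0$ is exact with the same tree as $P_1$. The new string increases $W(T)$ only when $K_0$ is a cluster of $T$. If it is long enough, $P_0$ satisfies the condition of Lemma \ref{lem:design}(a) for any prescribed $\beta>0$.

\emph{The ratio.} At most $2R^i$ members of $\mathcal H_j$ are formed from the spine $S_{i,z}$. The chain rule gives $\sum_{v\in U}I(X_v;\mathbf X_{S_v\cap U})\le I(\mathbf X_U)$. Hence (\ref{eq:W}) and (\ref{eq:marg}) imply
\[
W_j(T)\le I(\mathbf X_U)+2\lambda_j\sum_{i=1}^jx_iR^i .
\]
With (\ref{eq:hub}) and (\ref{eq:opt}), this is (\ref{eq:hard}) for $\beta=4q^3/(NR)$. In Design I we have $q\le3$, and Lemma \ref{lem:design} gives ratio at least $R/112$. In Design II we have $\beta=2/q$, and it gives ratio at least $q/(8k+2)$. Lemma \ref{lem:m} supplies the exponents. \qed
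\end{proof}

An arbitrarily small departure from exactness removes the ties.

\begin{corollary}\label{cor:ties}
For every $\eta>0$, the bounds of Theorem \ref{thm:exact} hold on the distributions that have pairwise distinct weights and satisfy $KL(P,P_T)\le\eta$ for some tree $T$ of order $k$. The constants do not depend on $\eta$.
\end{corollary}

\begin{proof}
Put $\mathcal H_0=\emptyset$. Let $P'$ have the form (\ref{eq:parity}), with $c_A=2^{-j}$ on $\mathcal H_j\setminus\mathcal H_{j-1}$. Give the two-element sets coefficients proportional to distinct powers of two, with sum less than $2^{-q}$. For small $\theta$ the information content of $P'$ is less than $\min(1,\eta)$. Its weights $w'$ are distinct, and for every $j$ they rank the hypercherries with cluster in $\mathcal H_j$ above the others.

In each $P_j$, append to the variables the coordinates of an independent vector with distribution $P'$. Weights add, and $\lambda_j+w'<\Lambda$. So in all the new distributions the hypercherries are strictly ordered, first by $g$ and then by $w'$. Every tree weight grows by less than $1$, which at most doubles $\beta$. The previously exact tree has divergence at most $\eta$. \qed
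\end{proof}

Even when exactness, positivity and the absence of ties hold together, the list need not determine the true tree.

\begin{proposition}\label{prop:small}
For $k\ge3$ and $d=k+1$ there are two strictly positive exact binary distributions, with pairwise distinct weights and the same sorted list, such that no tree of order $k$ represents both.
\end{proposition}

\begin{proof}
Let $G$ be the complete graph on $V$ without the edges $12$ and $34$. Consider the distributions on $\{-1,1\}^V$ proportional to $\exp(\sum_{uv\in G}J_{uv}x_ux_v)$. Each weight is an analytic function of $J$. We show that these functions are distinct.

If only one $J_{uv}$ is nonzero, a hypercherry has positive weight exactly when $uv$ joins its head to its tail. So the function determines the set of edges of $G$ from the head to the tail. This set has $k-1$ or $k-2$ elements, and in the latter case the tail also contains the unique non-neighbour of the head. If the set has at least two elements, it therefore determines the hypercherry. Up to symmetry, it remains to distinguish $(1,\{2,3\})$ from $(3,\{1,4\})$ for $k=3$. When only $J_{14}$ and $J_{24}$ are nonzero, the first has positive weight and the second has weight zero.

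Hence some $J$ has no zero coordinate and gives distinct weights. Add a small nonzero interaction $J_{12}$ to obtain one distribution, and a small nonzero $J_{34}$ to obtain the other. By continuity the list does not change. A tree of order $k$ on $V$ is a complete graph without one edge $uv$, and it represents such a distribution exactly when $J_{uv}=0$. The missing edge must be $34$ in the first case and $12$ in the second. \qed
\end{proof}

\section{Conclusions}

For fixed $k\ge3$, the ratio $\Theta(d)$ of the Sz\'antai--Kov\'acs algorithm can be improved without changing its sorted list. The best possible ratios are $\Theta(d^{1/3})$ for $k=3$, $\Theta(d^{1/2})$ for $k\ge4$, and $\Theta(\log d)$ with randomization. A constant ratio is not restored by another weight function of the $k$-th order marginals, nor by larger clusters of fixed size.

Assumption (ii) of \cite[Theorem 4]{SK} cannot be dropped for any list algorithm with $\ell=k$. By Theorem \ref{thm:exact}, each such algorithm has expected divergence $(1-o(1))I(\mathbf X)$ on some sorted list of some exact distribution. This is asymptotically the divergence of the independence model, although divergence zero is attainable.

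One case is not settled here. For distributions that are exact and also free of ties, Proposition \ref{prop:small} rules out guaranteed recovery, but we do not know whether the best ratio grows with $d$.

\end{document}
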